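# Exact Node-wise Regression via Mirror Symmetry: Which Networks Admit Independent Errors?

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear network estimators often write each variable as a function of all the others plus i.i.d. noise, and then fit each equation by least squares. This treats one set of functions both as a simultaneous system and as the node-wise conditional means. In linear models the two roles are compatible only for the empty network. We determine when they are compatible in nonlinear models. Compatibility under all symmetric noise laws is equivalent to a reflection property that we call mirror symmetry. With continuous mechanisms, including ReLU networks, a graph can occur exactly when some independent set meets every edge that lies in no triangle. With analytic mechanisms, the dependence relations are exactly the partial orders. Our main theorem shows that, for analytic mechanisms, one noise shape already forces this structure. For Gaussian noise, and for every bounded noise law with infinite support, any other system is compatible at only finitely many noise levels in each bounded range. Such exceptional levels exist: with triangular noise, every directed graph occurs at an infinite sequence of them.

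## 1 Introduction

Node-wise regression turns network estimation into variable selection: each variable is regressed on the rest, and the selected predictors become its neighbors [9]. The regressions have been extended from linear models to additive models [14], random forests [4] and neural networks.

The bi-level estimator NNBLNet of Fan, Yang, Ma and Wu [3] starts from the model

$$X_j=h_j(X_{-j})+\varepsilon_j,\qquad j=1,\dots,p,\tag{1}$$

whose errors, indexed by both sample and node, are declared i.i.d. with mean zero. Its analysis then identifies $h_j$ with $\mathbb E[X_j\mid X_{-j}]$ (proof of Lemma A.1 in [3]). If independence is meant only across samples, this just defines $h_j$. If it also holds across nodes, it constrains the network. We ask: **which networks have node-wise regression residuals that are independent and identically distributed?**

The linear answer is classical [6, 15]. If $X=BX+\varepsilon$, then $\operatorname{Cov}(X_k,\varepsilon_j)=0$ for all $k\ne j$ makes $(I-B)^{-1}$ diagonal, so $B=0$. Nonlinear models escape this argument. In the familiar example $X_1=\varepsilon_1$, $X_2=X_1^2+\varepsilon_2$ with symmetric noise, both equations are conditional means. To our knowledge, the systems with this property have not been classified. Our contributions are:

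- **Mechanisms.** The functions in (1) are conditional means under every symmetric noise law if and only if they are mirror symmetric (Theorem 3.1).
- **Networks.** We characterize the directed and undirected graphs of these systems for continuous, smooth, ReLU and analytic mechanisms (Theorem 3.2).
- **Rigidity.** For analytic mechanisms, a single noise shape at a sequence of levels tending to zero forces the same classification. We assume neither acyclicity nor a noise density (Theorem 3.4).
- **Sharpness.** At isolated levels, triangular noise permits every graph (Theorem 3.5). For recursive systems, Gaussian noise permits no new graphs even at a single level (Theorem 3.6).

### 1.1 Notation

For $x\in\mathbb R^p$, the vector $x_{-j}$ omits coordinate $j$, and $s_jx$ changes its sign. We regard $h_j$ as a function on $\mathbb R^p$ that does not depend on $x_j$.

The *dependence graph* has an arc $j\to k$ when $h_k$ depends on $x_j$. The parents of $k$ form the set $\mathrm{pa}(k)$, and a node without parents is a *source*. The *network* joins $j$ and $k$ when at least one of the two arcs is present, as in [3].

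A *noise law* $\mu$ is a probability measure on $\mathbb R$ with mean zero. Its $i$th moment is $m_i$, and $\mu_\sigma$ is its image under multiplication by $\sigma>0$.

## 2 Exact Systems and Mirror Systems

A *system* is a continuous $h=(h_1,\dots,h_p)$ such that $T(x)=x-h(x)$ is a homeomorphism of $\mathbb R^p$. Then (1) has the unique solution

$$X=T^{-1}(\varepsilon)=\varepsilon+H(\varepsilon),\qquad H=h\circ T^{-1}.$$

Every contraction is a system. So is every continuous *recursive* $h$, meaning one whose dependence graph is acyclic. A system is *analytic* if $T$ and $T^{-1}$ are real-analytic.

**Definition 2.1** (Exactness). *A system is exact for $\mu$ if $\varepsilon\sim\mu^{\otimes p}$ gives $\mathbb E[\varepsilon_j\mid X_{-j}]=0$ for every $j$.*

When $X$ is square integrable, exactness says that each $h_j$ minimizes the population squared loss at node $j$.

Let $\iota_j(x)$ be obtained from $x$ by replacing $x_j$ with $2h_j(x)-x_j$. This reflects variable $j$ about its predicted value.

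**Definition 2.2** (Mirror symmetry). *A system is a mirror system if $h\circ\iota_j=h$ for every $j$.*

In a mirror system, a node may respond to the size of another node's residual but not to its sign. Direct substitution gives

$$h\circ\iota_j=h\iff T\circ\iota_j=s_j\circ T\iff H\circ s_j=H.\tag{2}$$

## 3 Statistical Properties

### 3.1 Distribution-free Exactness

**Theorem 3.1** (Exact mechanisms). *Let $h$ be a system.*

1. *If $h$ is a mirror system, it is exact for every symmetric noise law. Conversely, if it is exact for every finitely supported symmetric law, it is a mirror system.*
2. *It is exact for every finitely supported noise law if and only if it is constant.*

Exactness passes to weak limits of uniformly bounded laws. Finitely supported laws can therefore be replaced by bounded laws with smooth densities.

### 3.2 Admissible Networks

**Theorem 3.2** (Graphs of mirror systems).

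1. *A loopless directed graph is the dependence graph of a mirror system if and only if, for every arc $j\to k$, either $j$ is a source or $j$ and $k$ have a common parent.*
2. *An undirected graph is the network of a mirror system if and only if some independent set of vertices meets every edge that lies in no triangle.*
3. *The dependence graphs of analytic mirror systems are exactly the strict partial orders. Their networks are exactly the comparability graphs.*

*In parts 1 and 2 the mechanisms can be chosen to be smooth, or to be ReLU networks. In part 3 they can be chosen to be polynomials.*

By part 3 and (2), the analytic mirror systems are, up to relabeling, exactly the cascades

$$X_k=\varepsilon_k+H_k(\varepsilon_1,\dots,\varepsilon_{k-1}),\qquad H_k\text{ analytic and even in each argument}.\tag{3}$$

### 3.3 Rigidity under a Single Noise Shape

Theorem 3.1 varies the entire noise law. We now fix its shape and vary only one scale parameter, shared by all nodes.

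**Assumption 3.3.** *The noise law $\mu$ has infinite support. It is either bounded, or symmetric with all moments finite.*

Bounded noise is the case relevant to data in $[0,1]^p$, as in [3]. The second alternative covers symmetric sub-Gaussian noise. Infinite support cannot be dropped: with $\pm\sigma$ noise, the non-mirror system $h=(0,0,x_1(x_1^2-x_2^2))$ vanishes on the data and is exact for every $\sigma$.

**Theorem 3.4** (Scale rigidity). *Let $h$ be a nonconstant analytic system and let $\mu$ satisfy Assumption 3.3. The following are equivalent:*

1. *$h$ is exact for $\mu_\sigma$ along some sequence $\sigma\downarrow0$;*
2. *$\mu$ is symmetric and $h$ is a mirror system, that is, a cascade (3);*
3. *$h$ is exact for $\mu_\sigma$ for every $\sigma>0$.*

*If $\mu$ is bounded or Gaussian and these conditions fail, each interval $(0,C]$ contains only finitely many levels $\sigma$ at which $h$ is exact.*

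Thus, outside a locally finite set of noise levels, independent residuals exclude feedback and force every ancestor of a node to be its parent.

### 3.4 Exactness at a Single Noise Level

The exceptional levels cannot be removed, and they can lift every restriction on the graph.

**Theorem 3.5** (Resonant noise). *Let $\mu$ have density $(1-|z|)_+$. Every system that is 1-periodic in each coordinate is exact for $\mu_\sigma$ at all positive integers $\sigma$. Every loopless directed graph is the dependence graph of an analytic system of this kind.*

For recursive systems with Gaussian noise, one level suffices to restrict the graph.

**Theorem 3.6** (Recursive Gaussian systems). *Suppose a recursive system is exact for $N(0,\sigma^2)$ at one $\sigma>0$. Then its network satisfies the condition of Theorem 3.2(2). If the system is analytic, its dependence graph is a strict partial order.*

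## 4 Computation

The condition in Theorem 3.2(2) is an instance of 2-SAT. Assign a Boolean variable $b_j$ to each node. Impose $\neg b_j\vee\neg b_k$ for every edge, and $b_j\vee b_k$ for every edge in no triangle. The condition can therefore be checked in polynomial time. From a satisfying assignment, Appendix A.2.2 constructs explicit ReLU mechanisms.

## 5 Examples

**Sparse graphs.** A triangle-free graph is the network of a mirror system exactly when it is bipartite, so the pentagon is excluded. Adding a hub joined to all five vertices puts every edge in a triangle. This wheel has a smooth mirror system. It has no analytic one, because it contains an induced pentagon.

**Monotone effects.** A mirror mechanism is symmetric about some point on every coordinate line. It cannot be strictly monotone in any argument. This excludes edges given by a single linear, cubic or exponential term, functions that appear in the simulations of [3].

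**Bi-level networks.** If each group has at least two members, any high-level graph can occur. Choose distinct nodes $u_l,v_l$ in group $l$, and draw $u_l\to v_{l'}$ whenever groups $l$ and $l'$ should be adjacent. These arcs form a strict partial order. The restrictions therefore concern the low-level network.

## 6 Discussion

Independent errors and node-wise least squares are incompatible in every nontrivial linear model. In nonlinear models they coexist in an infinite-dimensional family. For analytic mechanisms with bounded or Gaussian noise of infinite support, every other instance depends on an isolated value of the noise level.

### 6.1 Limitation

We assume that mechanisms are defined on all of $\mathbb R^p$ and that (1) has a unique solution. Theorem 3.4 requires analyticity and does not cover noise that is both unbounded and skewed. We do not know whether an analytic system with feedback can be exact at an isolated Gaussian level. Finally, failure of exactness means that least squares targets different functions. It need not mean that those functions have different edges.

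### 6.2 Broader Impact

Theory for node-wise estimators can avoid these restrictions by defining $h_j$ as a conditional mean and allowing residuals to be dependent across nodes. Simulations driven by independent errors should distinguish the generating functions from the regression targets.

# A Appendix / Supplemental Material

## A.1 Related Works

The closest results are linear. Haavelmo [6] and Whittle [15] showed that equation-by-equation least squares fails in simultaneous systems. The distinction between simultaneous and conditional autoregressions is developed in [2, 13]. In that terminology, we study nonlinear models that are both kinds of autoregression with the same functions.

A separate literature requires each residual to be independent of its regressors. This gives characterizations of normality [8] and of reversible additive noise models [7, 16]. Our residuals are independent of one another, but only mean independent of their regressors. Mooij et al. [11] study identifiability of cyclic systems with independent errors, without requiring the mechanisms to be conditional means. Mesters et al. [10] use mean independence to orient linear models. The estimators in [4, 14] work with conditional means and do not require independence across residuals.

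Two of our constructions have precedents. Mechanisms that switch one another off, as in Theorem 3.2(1), resemble the cyclic processes of [1], and a weaker common-parent condition appears in that setting in [12]. The Fourier property of triangular noise used in Theorem 3.5 comes from dithered quantization [5].

## A.2 Proof of Statistical Properties

### A.2.1 Proof of Theorem 3.1

For a mirror system, (2) shows that changing the sign of $\varepsilon_j$ leaves $X_{-j}$ unchanged. Symmetry of the noise then gives exactness. Constant systems are exact for every noise law.

For the converses, fix $j$ and $\kappa>0$. Given $e\in\mathbb R^p$, put $x=T^{-1}(e)$, replace $x_j$ by $h_j(x)-\kappa e_j$, and apply $T$. Call the result $\Theta_\kappa(e)$. The map $\Theta_\kappa$ is a homeomorphism. We claim that

$$(|\Theta_\kappa(e)_l|)_{l\ne j}\text{ is a permutation of }(|e_l|)_{l\ne j},\tag{4}$$

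for $\kappa=1$ in part 1 and for all $\kappa$ in part 2.

By continuity, we may take $\kappa$ rational and $e_1,\dots,e_p$ linearly independent over $\mathbb Q$. Define the noise laws

$$\nu_j=\frac{\kappa\delta_{e_j}+\delta_{-\kappa e_j}}{1+\kappa},\qquad \nu_l=\frac{\delta_{e_l}+\delta_{-e_l}}2\quad(l\ne j).$$

The system is exact for all their mixtures. Hence the integral of $u_j\mathbf 1\{T^{-1}(u)_{-j}=x_{-j}\}$ against $(\sum_l t_l\nu_l)^{\otimes p}(du)$ is the zero polynomial in $t$. Its coefficient of $t_1\cdots t_p$ gives

$$\sum_{\pi}\int u_j\,\mathbf 1\{T^{-1}(u)_{-j}=x_{-j}\}\,(\nu_{\pi(1)}\otimes\cdots\otimes\nu_{\pi(p)})(du)=0,$$

where $\pi$ ranges over permutations.

This is a rational linear relation among the $e_l$, so the coefficient of $e_j$ is zero. Only permutations fixing $j$ contribute to that coefficient, and the atom $u=e$ contributes positively. Some contributing atom must therefore have $u_j=-\kappa e_j$. That atom is $\Theta_\kappa(e)$, which proves (4).

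In part 2, $\kappa\mapsto\Theta_\kappa(e)_{-j}$ is continuous and takes finitely many values, so it is constant. On each line in direction $j$, the function $h$ is thus constant on both sides of $x_j=h_j(x)$. By continuity it is constant on the line. Since $j$ was arbitrary, $h$ is constant.

In part 1, $\Theta_1$ sends each point to a signed permutation of itself. Consider the open chambers on which the $|e_l|$ are nonzero and distinct. On each chamber, continuity makes $\Theta_1$ a fixed signed permutation $g$. If a neighboring chamber is obtained by the reflection $r$, continuity at a generic point of the common wall forces $\Theta_1$ to equal $g$ or $gr$ there. The second choice contradicts injectivity.

Hence $\Theta_1$ is a single signed permutation. It fixes $\{e_j=0\}$ pointwise and negates coordinate $j$, so $\Theta_1=s_j$. Now apply (2). ∎

### A.2.2 Proof of Theorem 3.2

A function on $\mathbb R$ that is symmetric about every point of an interval is constant, since compositions of these reflections give all small translations.

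*Part 1.* Suppose $j$ has a parent but shares none with $k$. Varying $x_{\mathrm{pa}(j)}$ moves $h_j$ over an interval without changing the function $x_j\mapsto h_k(x)$. Mirror symmetry makes that function constant, so $j\not\to k$.

Conversely, take nonzero, nonnegative, even, smooth functions $\psi_1,\dots,\psi_p$ with disjoint compact supports. Set $h_k=0$ at sources and

$$h_k(x)=\delta\prod_{i\in\mathrm{pa}(k)}\psi_k(x_i)$$

elsewhere. For ReLU mechanisms, take piecewise linear $\psi_k$ and replace the product by the minimum. For small $\delta>0$, this is a contraction with the required graph.

It suffices to check $h_k(\iota_jx)=h_k(x)$ for $j\to k$. If $h_j(x)=0$, it follows from evenness. Otherwise $j$ is not a source, and a common parent $i$ satisfies $\psi_j(x_i)>0$. Then $\psi_k(x_i)=0$, and both sides vanish.

*Part 2.* The sources form an independent set. By part 1, they meet every edge that lies in no triangle.

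Conversely, let $I$ be such an independent set. Draw $j\to k$ whenever $\{j,k\}$ is an edge and $k\notin I$. Every edge receives an arc. If $j\to k$ and $j$ is not a source, neither endpoint is in $I$, so the edge lies in a triangle. The third vertex is a common parent.

*Part 3.* Suppose $i\to j\to k$ and $h_k$ does not depend on $x_i$. We allow $i=k$. By analyticity, $h_j$ is nonconstant in $x_i$ for a dense set of values of the other coordinates. At these values, mirror symmetry makes $h_k$ constant in $x_j$. Continuity extends this everywhere, contradicting $j\to k$. The relation is therefore transitive and irreflexive.

Given a strict partial order $\prec$, define recursively $h_k(x)=\sum_{j\prec k}(x_j-h_j(x))^2$. Then $H_k(e)=\sum_{j\prec k}e_j^2$, so this is a mirror system. By transitivity, $h_k$ involves only predecessors of $k$. It involves each predecessor $j$, because $h_k\ge(x_j-h_j)^2$ is unbounded in $x_j$. ∎

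### A.2.3 Supporting Lemma

For a polynomial $P$, write $\Pi_jP=\int z_jP(z)\,\mu(dz_j)$. This replaces $z_j^i$ by $m_{i+1}$. Distinct monomials of the same total degree remain distinct when their powers of $z_j$ are deleted. Since even moments are positive,

$$\Pi_j\text{ is injective on homogeneous polynomials of a given degree that are odd in }z_j.\tag{5}$$

On such polynomials, $\Pi_j$ also preserves the degree in each other variable. Derivatives of measures below are distributional.

**Lemma A.1.** *Let $\mu$ be symmetric, with infinite support and all moments finite. Let $s\ge2$, and let $R_1,\dots,R_s$ be homogeneous polynomials of a common degree $N$ on $\mathbb R^s$. Suppose that:*

1. *$R_k$ is even in $z_k$ and odd in every other variable;*
2. *$\partial_kR_k=W$ is the same polynomial for all $k$;*
3. *for every $j$,*

$$\sum_{k\ne j}\partial_k\big((\Pi_jR_k)\,\mu^{\otimes(s-1)}\big)=0.\tag{6}$$

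*Then every $R_k$ is zero.*

*Proof.* Let $\mathcal P=\mathbb C[z]$. Since $\mu$ has infinite support, $w\mu=0$ implies $w=0$ for $w\in\mathcal P$.

**Case I: $\mu'\notin\mathcal P\mu$.** Define linear maps $\mathcal I,\mathcal K:\mathcal P\to\mathcal D'(\mathbb R)/\mathbb C\mu'$ by

$$\mathcal Iw=[w\mu],\qquad \mathcal Kw=[(P\mu)'],\quad\text{where }P'=w.$$

The quotient makes $\mathcal K$ independent of the choice of primitive. By the case assumption, $\mathcal I$ is injective.

Fix $j$ and put $\overline W=\Pi_jW$. Equation (6) is an identity in an algebraic tensor product of copies of $\mathcal D'(\mathbb R)$. Passing to the quotient in each factor gives

$$\sum_{k\ne j}(\mathcal I\otimes\cdots\otimes\mathcal K\otimes\cdots\otimes\mathcal I)\,\overline W=0,\tag{7}$$

with $\mathcal K$ in factor $k$.

Suppose $\overline W\ne0$. Let $U_k\subset\mathcal P$ be spanned by the polynomials obtained by applying linear functionals to all factors of $\overline W$ except $k$. These spaces are finite-dimensional, and $\overline W\in\bigotimes_kU_k$.

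Every functional on $\mathcal P$ factors through the injection $\mathcal I$. Applying functionals to all factors of (7) except $k$ therefore shows $\mathcal KU_k\subset\mathcal IU_k$. Write $\mathcal K=\mathcal IK_k$ on $U_k$, with $K_k$ an endomorphism of $U_k$. By (7), the Kronecker sum of the $K_k$ annihilates $\overline W$. Its eigenvalues are sums of eigenvalues of the $K_k$. Hence some $K_k$ has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda\le0$.

A suitable primitive $P$ of the eigenvector is nonconstant and satisfies

$$(P\mu)'=\lambda P'\mu.$$

On each component of $\{z\in\mathbb R:P(z)\ne0\}$, this equation gives $\mu$ a density $CP^{\lambda-1}$. Infinite support forces $C\ne0$ on some component. A continuous argument of $P$ is bounded there, so the density is comparable to $|P|^{\operatorname{Re}\lambda-1}$.

If that component is unbounded, some moment is infinite. If it has a finite endpoint, the endpoint is a root of $P$ and the density is not integrable. Both are impossible, so $\overline W=0$.

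It follows that $\Pi_jR_k$ does not depend on $z_k$. In factor $k$ of (6), apply a functional that vanishes on $\mathcal P\mu$ but not on $\mu'$. Only the $k$th term survives, giving $\Pi_jR_k=0$. By (5), $R_k=0$ for $k\ne j$. Since $j$ was arbitrary, Case I is complete.

**Case II: $\mu'=-v\mu$ for a polynomial $v$.** The density of $\mu$ is proportional to $\exp(-\int v)$. Thus $v$ is real and odd, and we can write

$$v(z)=bz^n+\cdots+cz^t,\qquad b\ne0,\quad c>0,\quad 1\le n\le t.$$

Integration by parts gives $\int zv(z)\,\mu(dz)=1$. Equation (6) becomes

$$\sum_{k\ne j}v(z_k)\,\Pi_jR_k=(s-1)\,\Pi_jW.\tag{8}$$

Suppose the conclusion fails. Relabel so that $R_2,\dots,R_s$ are not all zero, and let $a$ be their largest degree in $z_1$. This degree is odd. For $k\ge2$, let $\rho_k$ be the coefficient of $z_1^a$ in $R_k$. These coefficients are homogeneous of degree $N-a$ and are not all zero.

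In (8) with $j=2$, every term other than $v(z_1)\Pi_2R_1$ has $z_1$-degree at most $a$. Therefore

$$\deg_{z_1}R_1\le a-t,\qquad \deg_{z_1}W\le a-t-1.$$

In particular, $\partial_k\rho_k=0$ for $k\ge2$. Let $\rho_1$ be the coefficient of $z_1^{a-t}$ in $R_1$, taken as zero if $a<t$, and put

$$G=c\rho_1+\sum_{k\ge2}v(z_k)\rho_k.$$

For $j\ge2$, the coefficient of $z_1^a$ in (8) gives

$$\Pi_j\big(G-v(z_j)\rho_j\big)=0,\qquad\text{equivalently}\qquad\Pi_jG=\rho_j.\tag{9}$$

For $j=1$, the terms of total degree $N-a+n$ in (8) give

$$b\,m_{a+1}\sum_{k\ge2}z_k^n\rho_k=\gamma\rho_1.\tag{10}$$

Here $\gamma=(s-1)(a-t)m_{a-t}>0$ if $n=t<a$, and $\gamma=0$ otherwise.

Suppose first that $n=t$, which includes Gaussian noise. Then $G$ is homogeneous, so (5) and (9) give $G=v(z_j)\rho_j$ for every $j\ge2$. Hence $c\rho_1=(2-s)G$, and (10) reads

$$\Big((s-1)m_{a+1}+\frac{\gamma(s-2)}c\Big)G=0.$$

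The scalar factor is positive. Thus $G=0$ and $\rho_j=0$ for all $j\ge2$, a contradiction.

Suppose instead that $n<t$. Then (10) says $\sum_{k\ge2}z_k^n\rho_k=0$. For distinct $j,l\ge2$, (9) gives $\Pi_l\rho_j=\Pi_j\rho_l$. By (5), interchanging $z_j$ and $z_l$ therefore turns $\rho_j$ into $\rho_l$.

Choose a monomial $z^\alpha$ with coefficient $\beta\ne0$ in some $z_j^n\rho_j$. Then $\alpha_j=n$. Its coefficient in $z_l^n\rho_l$ is zero if $\alpha_l\ne n$, and equals $\beta$ if $\alpha_l=n$. These coefficients cannot sum to zero, which is again a contradiction. ∎

### A.2.4 Proof of Theorem 3.4

Theorem 3.1 gives 2 ⇒ 3, and 3 ⇒ 1 is immediate. Assume statement 1. Translate $X$ so that $H(0)=0$, and let $Z\sim\mu^{\otimes p}$. Along the given sequence of levels,

$$\mathbb E\big[Z_jF\big(Z_{-j}+\sigma^{-1}H_{-j}(\sigma Z)\big)\big]=0,\qquad F\in C_c^\infty(\mathbb R^{p-1}).\tag{11}$$

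**Step 1: the linear part vanishes.** Put $M=I+DH(0)$. Letting $\sigma\to0$ in (11) gives $\mathbb E[Z_j\mid(MZ)_{-j}]=0$, so $M_{kj}=0$ for $k\ne j$. The inverse $M^{-1}=I-Dh(0)$ has unit diagonal. Hence $M=I$ and $DH(0)=0$.

**Step 2: the noise is symmetric.** Only bounded $\mu$ needs consideration. Let $L\ne0$ be the lowest homogeneous part of $H$, of degree $d\ge2$. By Step 1 it is also the lowest part of $h$, so $L_k$ does not depend on $z_k$. Choose $j\ne k$ such that $L_k$ has degree $a\ge1$ in $z_j$.

The left side of (11) extends smoothly through $\sigma=0$ and has zeros accumulating there. All its Taylor coefficients therefore vanish. For $r\ge1$, the coefficient of $\sigma^{r(d-1)}$ gives

$$\sum_{|\alpha|\le r}(-1)^{|\alpha|}\partial^\alpha\big((\Pi_jP_\alpha)\,\mu^{\otimes(p-1)}\big)=0.$$

The $P_\alpha$ are polynomials, and the one corresponding to $\partial_k^r$ is $L_k^r/r!$. In tensor factor $k$, every other term lies in $\sum_{i<r}\mathcal P\mu^{(i)}$.

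The distribution $\mu^{(r)}$ is outside this space. Otherwise $\mu$ would solve a monic linear differential equation with polynomial coefficients, and so would have an analytic density. That is impossible for a compactly supported probability measure. A functional separating $\mu^{(r)}$ from this space now yields $\Pi_j(L_k^r)=0$.

Since $L_k^r$ is homogeneous, its top power of $z_j$ gives $m_{ar+1}=0$. This holds for all $r\ge0$, and $r=1$ shows that $a$ is even. Polynomials in $z^a$ approximate every even continuous function uniformly on a bounded interval. All odd moments therefore vanish, and $\mu$ is symmetric.

**Step 3: the first non-even term.** Let $H^+$ be the average of $H$ over all sign changes of its arguments. Suppose $H\ne H^+$. By analyticity,

$$H(z)=H^+(z)+R(z)+O(|z|^{N+1}),$$

where $R\ne0$ is homogeneous of degree $N\ge2$ and has no monomial that is even in all variables.

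By symmetry of $Z_j$, (11) also holds with $H^+$ in place of $H$. Subtract the two identities, divide by $\sigma^{N-1}$, and let $\sigma\to0$. We obtain

$$\sum_{k\ne j}\mathbb E\big[Z_jR_k(Z)\,\partial_kF(Z_{-j})\big]=0.\tag{12}$$

To justify the limit, note that the integrand is at most $C|Z|^{N+1}$ when $|\sigma Z|\le1$, because $F$ is Lipschitz. Elsewhere it is at most $C|Z|\sigma^{1-N}\le C|Z|^N$. Dominated convergence applies.

**Step 4: no node depends on itself.** The inverse of $I+DH$ has unit diagonal everywhere. By Cramer's rule, deleting row and column $k$ leaves its determinant unchanged. Expanding in principal minors gives

$$\sum_{S\ni k}\det(DH)_{S,S}=0.\tag{13}$$

Say that a function has *parity $S$* if it is odd in each variable in $S$ and even in the others. The minor $\det(DH^+)_{S,S}$ has parity $S$. Let $-W_S$ be its homogeneous part of degree $N-1$.

We have $DH^+=O(|z|)$ and $D(H-H^+)=O(|z|^{N-1})$. Replacing $H$ by $H^+$ thus changes any minor of size at least two by $O(|z|^N)$. The terms of degree $N-1$ in (13) give

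$$\partial_kR_k=\sum_{S\ni k}W_S.$$

The right side is odd in $z_k$, so $R_k$ is even in $z_k$. For $k\in S$, let $R_k^S$ be the part of $R_k$ with parity $S\setminus\{k\}$. Then

$$R_k=\sum_{S\ni k,\ |S|\ge2}R_k^S,\qquad \partial_kR_k^S=W_S.\tag{14}$$

**Step 5: reduction to Lemma A.1.** Fix $S$ with $|S|\ge2$, and let $j\in S$. For $F$ of parity $S\setminus\{j\}$, symmetry reduces (12) to

$$\sum_{k\in S\setminus\{j\}}\mathbb E\big[Z_jR_k^S(Z)\,\partial_kF(Z_{-j})\big]=0.$$

Indices $k\notin S$ contribute nothing, because $R_k$ is even in $z_k$. For test functions of any other parity, each displayed expectation is zero. The identity therefore holds for all $F$.

Take $F=F_1(z_{S\setminus\{j\}})F_2(z_{S^c})$ and integrate first over $Z_S$. Since $F_2$ is arbitrary and $\mu$ has infinite support, the resulting polynomial in $z_{S^c}$ is identically zero.

Now fix a monomial in $z_{S^c}$ and take its coefficient in each $R_k^S$. These coefficients are homogeneous polynomials in $z_S$ of a common degree. They satisfy (6), and by (14) they satisfy the other hypotheses of Lemma A.1. Hence they vanish.

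Thus $R=0$, a contradiction. We conclude that $H=H^+$, and $h$ is a mirror system by (2).

**Step 6: exceptional levels.** Exactness at level $\sigma$ is equivalent to the vanishing of

$$\mathbb E\big[Z_j\exp\big(i\,\omega^\top T^{-1}(\sigma Z)_{-j}\big)\big]$$

for all $j$ and $\omega$. For bounded $\mu$, this is analytic in $\sigma$ because $T^{-1}$ is analytic. For Gaussian $\mu$, substitute $e=\sigma z$. The dependence on $\sigma$ then passes to the Gaussian kernel, and the integral is analytic on $(0,\infty)$.

If exact levels accumulate in $(0,\infty)$, statement 3 follows. If they accumulate at zero, statement 1 holds. This proves the last assertion. ∎

### A.2.5 Proof of Theorem 3.5

The characteristic function of $\mu_\sigma$ is $\big(\sin(\sigma\omega/2)/(\sigma\omega/2)\big)^2$. For a positive integer $\sigma$, its derivative vanishes on $2\pi\mathbb Z$. Thus $\mathbb E[\varepsilon_je^{2\pi in\varepsilon_j}]=0$ for all integers $n$, which gives $\mathbb E[\varepsilon_j\mid\varepsilon_j\bmod1]=0$.

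If $h$ is periodic, $T$ commutes with integer translations, so $H$ is periodic. Hence $X_{-j}$ is a function of $\varepsilon_{-j}$ and $\varepsilon_j\bmod1$. Independence now gives exactness.

For a prescribed graph, take $h_k(x)=\delta\sum_{j\in\mathrm{pa}(k)}\sin(2\pi x_j)$ with $0<2\pi p\delta<1$. This is an analytic contraction, and $T^{-1}$ is analytic by the inverse function theorem. ∎

### A.2.6 Proof of Theorem 3.6

Number the nodes so that every arc goes from a smaller to a larger index. Let $\phi$ be the noise density. Consider an arc $j\to k$ such that no child of $j$ is a parent of $k$.

The vector $(X_1,\dots,X_k)$ has density $\prod_{l\le k}\phi(x_l-h_l(x))$. Exactness and the tower property give

$$\int(x_j-h_j)\,\phi(x_j-h_j)\,\phi(x_k-h_k)\prod_{l<k:\ j\to l}\phi(x_l-h_l)\,dx_j=0.$$

By continuity this holds for all values of the other coordinates. Neither $h_j$ nor $h_k$ depends on the children in the product. Integrating them out in decreasing order shows that

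$$\Psi(t)=\int\phi(x_j-t)\,\phi(x_k-h_k(x))\,dx_j\quad\text{satisfies}\quad\Psi'(h_j(x))=0.$$

Suppose $h_j$ can be moved over an interval by varying parents of $j$ that are not parents of $k$. This leaves $\Psi$ unchanged, so the analytic function $\Psi$ is constant. Gaussian convolution is injective on bounded continuous functions. Hence $\phi(x_k-h_k(x))$ is constant in $x_j$ for every $x_k$, and so is $h_k$, at the given values of the remaining coordinates.

If $j\to k$ lies in no triangle and $j$ is not a source, this argument applies everywhere and contradicts $j\to k$. The sources therefore form the required independent set.

Finally, let $h$ be analytic, and suppose some node $i$ has a descendant that is not its child. Let $k$ be the smallest such descendant, and let $j$ be the largest parent of $k$ that descends from $i$. By minimality of $k$, we have $i\to j$. By maximality of $j$, no child of $j$ is a parent of $k$.

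For a dense set of values of the remaining coordinates, varying $x_i$ moves $h_j$ over an interval without changing $h_k$. The preceding argument and continuity give $j\not\to k$, a contradiction. The dependence graph is therefore transitive. ∎
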